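\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}_d}
\newcommand{\Crel}{C_d^{\mathrm{rel}}}

\title{The complexity barrier for straight-line PDMP samplers is $d^{1/4}$: lower bounds without independence, and an exactly invariant algorithm that attains them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chevallier proved that a Piecewise Deterministic Markov Process (PDMP) sampler whose flow and invariant measure factorize over the coordinates needs $\Omega(\sqrt d)$ events per independent sample. He conjectured the same bound for all local samplers with a target-independent flow. We remove the factorization of the invariant measure. The $\sqrt d$ bound persists when the coordinates are weakly correlated. For straight-line motion with an arbitrary auxiliary distribution, under a moment condition on the speed, it becomes $\Omega(d^{1/4})$. This exponent is sharp: we construct a local straight-line sampler that preserves the target at all times, has $O(d^{1/4})$ events per unit time, and converges in $L^2$ at a dimension-free rate. This holds for well-conditioned log-concave targets and for a large class of i.i.d.\ targets, including multimodal ones and ones with exponential or quartic tails. The conjecture is therefore false on this class.
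\end{abstract}

\section{Introduction}

PDMP samplers such as the Bouncy Particle Sampler (BPS) \cite{bps} and the Zig-Zag process \cite{zz} explore a distribution on $\R^d$ along straight lines, changing direction at random events. Their cost is governed by the number of events. On i.i.d.\ targets, BPS needs about $\sqrt d$ events to decorrelate one coordinate \cite{dpbd}, whereas Hamiltonian Monte Carlo (HMC) needs about $d^{1/4}$ steps \cite{beskos}.

Chevallier \cite{chev} showed that $\sqrt d$ cannot be improved by samplers with a product structure. He attributed this to the requirement that the target be invariant at every time, and conjectured that the product structure is unnecessary. He then gave up continuous-time invariance to obtain an algorithm with empirical exponent between $0.2$ and $0.3$ on Gaussian-tailed targets.

We determine what happens without the product structure.
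\begin{enumerate}
\item If the coordinates of the extended state have average covariance $r_d$, the complexity is $\Omega((1/d+|r_d|)^{-1/2})$ (Theorem \ref{th:corr}). The main theorem of \cite{chev} follows from the case $r_d=0$.
\item If the position is a polynomial of degree $k$ in time between events, the complexity is $\Omega(d^{1/(4k)})$ (Theorem \ref{th:poly}). The auxiliary space, auxiliary distribution and jump mechanism are arbitrary, provided the mean and root mean square speeds are comparable.
\item An explicit, exactly invariant sampler with $k=1$ decorrelates every square-integrable observable in $O(d^{1/4})$ events (Theorem \ref{th:upper}). It attains both lower bounds and is a counterexample to the conjecture.
\end{enumerate}
So continuous-time invariance is compatible with the scaling of HMC, and straight-line samplers can do no better.

Section \ref{sec:prev} recalls earlier results. Section \ref{sec:lower} proves the lower bounds, Section \ref{sec:algo} builds and analyzes the sampler, and Section \ref{sec:disc} discusses what remains open. The longer proofs are in Appendix \ref{app}.

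\section{Previous work}\label{sec:prev}

\subsection{PDMP samplers and the $\sqrt d$ bound}

A PDMP sampler for a density $\pi$ is a process $Y_t=(X_t,Z_t)$ on $\R^d\times\mathcal Z$. It follows a vector field $\phi=(\phi_x,\phi_z)$ and jumps at rate $\lambda$ according to a kernel $Q$ \cite{davis}. Its invariant law is $\mu(dx,dz)=\pi(dx)\rho(dz\mid x)$. The jumps are \emph{local} if they do not move $x$.

Theorem 1 of \cite{chev} takes $\pi=\pi_1^{\otimes d}$ and $\mu=\mu_1^{\otimes d}$, with a flow acting on each block $(x_i,z_i)$ through the same field $\phi_1$. It gives complexity $\Omega(\sqrt d)$ when $\operatorname{div}(\phi_1\mu_1)/\mu_1$ has finite non-zero variance and the speed is square integrable. Conjecture 1 of \cite{chev} concerns any algorithm with a target-independent flow and auxiliary space, local jumps, and rates and auxiliary distribution that use only local information on $\pi$. It asserts that the complexity is $\Omega(\sqrt d)$ for some reasonable $\pi_1$.

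\subsection{Known upper bounds}

The $\sqrt d$ scaling of BPS concerns low-dimensional marginals. For a Gaussian target the log-density needs order $d$ events \cite{bkr}; see the survey \cite{survey}. For well-conditioned log-concave targets, BPS converges in $\tilde O(d)$ gradient queries \cite{luluo}.

Faster methods exist if one only asks for an approximate sample and places no constraint on the algorithm. The proximal BPS \cite{pbps} and the reflected proximal dynamics \cite{rpd} use $\tilde O(d^{1/4})$ queries from a warm start, and $d^{o(1)}$ queries suffice when computation between queries is free \cite{oai}. We claim no improvement in that model. Our subject is the class of processes studied in \cite{chev}.

\subsection{Ideas used here}

The reduction from complexity to events per unit length is from \cite{chev}. Remark 3 there also writes the leapfrog integrator as a non-invariant PDMP with a clock. Splitting the rate into terms that are each odd under an involution is a standard construction \cite{vanetti}. Position-dependent velocity laws appear in \cite{cabps}. Exact velocity-jump approximations of Hamiltonian dynamics, with a product invariant measure, appear in \cite{mrz}. Our convergence proof uses the modified norm of Dolbeault, Mouhot and Schmeiser \cite{dms}, applied to PDMP samplers in \cite{adnr}. The new ingredients of the upper bound are the invariant measure \eqref{eq:mu} and the dimension-free estimate of Proposition \ref{prop:key}.

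\section{Complexity lower bounds without independence}\label{sec:lower}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_q$ for the $L^q(\mu)$ norm, and $\|\cdot\|=\|\cdot\|_2$. The positive constants $c,K$ may change from line to line and do not depend on $d$.

\begin{assumption}[Stationary sampler]\label{as:basic}
The process has local jumps, is started from $\mu$, and is stationary and ergodic. The target has finite variance and $0<\E|\phi_x|<\infty$. The number $N(t)$ of events in $(0,t]$ satisfies $\Lambda:=\E N(1)<\infty$.
\end{assumption}

This assumption holds throughout the section. Let $\cD=\E|X-X'|$ for independent $X,X'\sim\pi$. We use two measures of complexity.

The first is that of \cite{chev}. Random times $t_n\uparrow\infty$ are \emph{effectively independent} if $n^{-1}\sum_{j<n}|X_{t_{j+1}}-X_{t_j}|\to\cD$ almost surely, and then $C_d=\lim N(t_n)/n$.

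The second tests all observables. Let $P_t$ be the semigroup and $L^2_0(\mu)$ the centered functions, and set
\[
t_{\rm rel}=\inf\{t:\|P_t\|_{L^2_0(\mu)\to L^2_0(\mu)}\le 1/2\},\qquad \Crel=\Lambda\,t_{\rm rel},
\]
with $\Crel=\infty$ if $t_{\rm rel}=\infty$.

\subsection{Preliminary results}

\begin{proposition}[Events per unit length]\label{prop:gamma}
Let $\Gamma_d=\cD\Lambda/\E|\phi_x|$. Then $C_d\ge\Gamma_d$ and $\Crel\ge\Gamma_d/2$.
\end{proposition}
\begin{proof}
The first bound is the argument of \cite[Proposition 1]{chev}. By ergodicity, the path up to $t_n$ has length $(\E|\phi_x|+o(1))t_n$ and contains $(\Lambda+o(1))t_n$ events. Its length is at least $(\cD+o(1))n$.

For the second, Crofton's formula gives a measure $\nu$ on half-spaces with $|x-y|=\int(1_A(x)-1_A(y))^2\nu(dA)$. Thus $\cD=2\int\Var_\pi(1_A)\,\nu(dA)$. If $W,W'$ are integrable random vectors and $W''$ is a copy of $W'$ independent of $W$, then
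\begin{equation}\label{eq:crofton}
\E|W-W'|=\E|W-W''|-2\int\Cov(1_A(W),1_A(W'))\,\nu(dA).
\end{equation}
For $t>t_{\rm rel}$ this gives $\cD/2\le\E|X_t-X_0|\le t\,\E|\phi_x|$.
\end{proof}

The next bound replaces the central limit argument of \cite{chev}. It does not require $\mu$ to have a density.

\begin{proposition}[Lower bound on the event rate]\label{prop:drift}
Let $f$ be $C^1$ along the flow, with $f$ and $\dot f=\phi\cdot\nabla f$ in $L^2(\mu)$. Then $(\E\dot f)^2\le 8\Lambda\|\dot f\|\sqrt{\Var f}$.
\end{proposition}
\begin{proof}
Center $f$ and clip it to $[-a,a]$. The clipped function has constant expectation and changes by at most $2a$ at each event. Hence $|\E[\dot f\,1_{|f|<a}]|\le2a\Lambda$. By the Cauchy--Schwarz and Chebyshev inequalities,
$|\E\dot f|\le 2a\Lambda+\|\dot f\|\sqrt{\Var f}/a$. Optimize over $a$.
\end{proof}

\begin{lemma}[Polynomial arcs near a sphere]\label{lem:arc}
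Let $y:[0,1]\to\R^d$ be a polynomial of degree at most $k$, let $R>0$, and put $\alpha=\int_0^1\big||y|^2-R^2\big|\,dt$. The length $l$ of $y$ satisfies $l^2\le K_k(R^{2-2/k}\alpha^{1/k}+\alpha)$, where $K_k$ depends only on $k$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:arc}.
\end{proof}

\subsection{Main theorems}

\begin{theorem}[Correlated coordinates]\label{th:corr}
Let $\pi=\pi_1^{\otimes d}$. Suppose the flow acts on each block $y_i=(x_i,z_i)$ through the same field $\phi_1$, and each block has law $\mu_1$ under $\mu$. Let $f_1$ be a $C^1$ function of one block with $f_1,\dot f_1,\phi_{1,x}\in L^2(\mu_1)$ and $\E\dot f_1\neq0$. Put $r_d=d^{-2}\sum_{i\ne j}\Cov(f_1(y_i),f_1(y_j))$. Then
\[
\Gamma_d\ \ge\ \frac{\E|X_1-X_1'|\;(\E\dot f_1)^2}{8\,\|\phi_{1,x}\|\,\|\dot f_1\|}\left(\frac{\Var f_1}{d}+r_d\right)^{-1/2},
\]
where $X_1,X_1'$ are independent with law $\pi_1$.
\end{theorem}
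\begin{proof}
Apply Proposition \ref{prop:drift} to $f=d^{-1}\sum_if_1(y_i)$. We have $\E\dot f=\E\dot f_1$, $\|\dot f\|\le\|\dot f_1\|$ and $\Var f=\Var f_1/d+r_d$. Conclude with $\E|\phi_x|\le\sqrt d\,\|\phi_{1,x}\|$ and $\cD\ge\sqrt d\,\E|X_1-X_1'|$, the latter because $|x|\ge d^{-1/2}\sum_i|x_i|$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite[Theorem 1]{chev}, $\operatorname{div}(\phi_1\mu_1)\ne0$. So some $f_1\in C_c^1$ has $\E\dot f_1=-\int f_1\operatorname{div}(\phi_1\mu_1)\neq0$, and $r_d=0$. We recover that theorem in non-asymptotic form, and see that $r_d=O(1/d)$ is enough.
\end{remark}

We say the flow has \emph{degree $k$} if the position is a polynomial in time of degree at most $k$ between events. Straight-line samplers have degree $1$. Let $\beta=\|\phi_x\|_2/\|\phi_x\|_1$. This ratio is $1$ for constant speed. It is also bounded in the setting of \cite[Theorem 1]{chev}, where $\beta\le\|\phi_{1,x}\|_2/\|\phi_{1,x}\|_1$.

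\begin{theorem}[Arbitrary auxiliary distribution]\label{th:poly}
Let $\bar x$ be the mean of $\pi$, $R^2=\E|X-\bar x|^2$ and $s=\E\big||X-\bar x|^2-R^2\big|$. Every sampler whose flow has degree $k$ satisfies
\[
\Gamma_d\ \ge\ \frac{c_k}{\beta}\,\frac{\cD}{R}\left(\frac{R^2}{s}\right)^{1/(2k)},
\]
where $c_k>0$ depends only on $k$. In particular $\Gamma_d\ge c\,d^{1/(4k)}/\beta$ if $\pi=\pi_1^{\otimes d}$ and $\pi_1$ has a finite fourth moment, or if $\pi\propto e^{-U}$ with $mI\preceq\nabla^2U\preceq LI$ for fixed $0<m\le L$.
\end{theorem}
\begin{proof}
The events cut $[0,T]$ into at most $N(T)+1$ intervals. Let $\Delta_j$ be the duration of the $j$th interval, $l_j$ the length traveled in it, and $\alpha_j$ the average of $\big||X_t-\bar x|^2-R^2\big|$ over it. By stationarity and Cauchy--Schwarz,
\[
\E\sum_j l_j=T\|\phi_x\|_1,\qquad \E\sum_j\frac{l_j^2}{\Delta_j}\le T\|\phi_x\|_2^2,\qquad \E\sum_j\Delta_j\alpha_j=Ts.
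\]
Lemma \ref{lem:arc}, Jensen's inequality and $s\le2R^2$ give $\E\sum_j\Delta_jl_j^2\le K_kTR^{2-2/k}s^{1/k}$. Now write $l_j=1\cdot(\Delta_jl_j^2)^{1/4}(l_j^2/\Delta_j)^{1/4}$ and apply H\"older's inequality with exponents $2,4,4$:
\[
T\|\phi_x\|_1\le(1+\Lambda T)^{1/2}\big(K_kTR^{2-2/k}s^{1/k}\big)^{1/4}\big(T\|\phi_x\|_2^2\big)^{1/4}.
\]
Letting $T\to\infty$ yields $\|\phi_x\|_1\le K_k\beta\Lambda R^{1-1/k}s^{1/(2k)}$, which is the first claim.

In both special cases, $R^2\ge cd$ and $\Var|X-\bar x|^2\le KR^2$. For products this is immediate. In the log-concave case it follows from $d=\E[(X-\bar x)\cdot\nabla U]\le R\sqrt{Ld}$ and the Poincar\'e inequality. Hence $R^2/s\ge c\sqrt d$. Also $\E|X-\bar x|^4\le KR^4$, so Jensen's and H\"older's inequalities give $\cD\ge\E|X-\bar x|\ge cR$.
\end{proof}

\section{An exactly invariant PDMP attaining $d^{1/4}$}\label{sec:algo}

For a Gaussian target, the proof of Theorem \ref{th:poly} allows segments of length $d^{1/4}$. Such a segment is a chord of the typical shell, which first moves inward and then outward. The edges of a leapfrog trajectory behave in this way. We build this correlation between velocity and gradient into the invariant measure.

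\begin{assumption}[Targets]\label{as:target}
The target is $\pi\propto e^{-U}$ with $U\in C^\infty(\R^d)$, and one of the following holds.
\begin{itemize}
\item[(P)] $U(x)=\sum_iU_1(x_i)$, where $\pi_1\propto e^{-U_1}$ satisfies a Poincar\'e inequality, $U_1''$ is bounded below, and for every $\delta>0$ there is $K_\delta$ with $U_1''\le\delta|U_1'|+K_\delta$.
\item[(S)] $mI\preceq\nabla^2U\preceq LI$ for fixed $0<m\le L$.
\end{itemize}
\end{assumption}

Class (P) contains every smooth marginal with a Poincar\'e inequality and bounded $U_1''$, and every confining polynomial potential. It includes all the one-dimensional factors in the experiments of \cite{chev}: Gaussian, logistic regression, Gaussian mixture, logistic and quartic.

From now on Assumption \ref{as:target} is in force, and constants depend only on $U_1$ or on $(m,L)$. By tensorization or the Brascamp--Lieb inequality \cite{bgl}, in both cases
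\begin{equation}\label{eq:poincare}
m\Var_\pi f\le\|\nabla f\|^2
\end{equation}
with $m>0$ independent of $d$. We write
\[
\eta=d^{-1/2},\qquad b=\nabla U,\qquad H=\nabla^2U,\qquad \ell=|b|^2-\Delta U,\qquad \partial_b=b\cdot\nabla .
\]

\subsection{The Auxiliary Distribution}

The auxiliary variable is a velocity $v\in\R^d$ together with one scalar clock $\tau\in\R$. Define
\begin{equation}\label{eq:mu}
\mu(x,v,\tau)\propto\exp\Big(-U(x)-\tfrac12|v-\tau b(x)|^2-\frac{\tau^2}{2\eta}\Big).
\end{equation}
Put $p=v-\tau b(x)$. Under $\mu$, the variables $x\sim\pi$, $p\sim N(0,I)$ and $\tau\sim N(0,\eta)$ are independent. The law $\rho(\cdot\mid x)$ depends on $x$ and $\pi$ only through $\nabla U(x)$.

\subsection{The Dynamics}

The flow is $(\dot x,\dot v,\dot\tau)=(v,0,1)$. Along it $\dot p=-b-\tau Hv$, and therefore
\begin{equation}\label{eq:g}
-\phi\cdot\nabla\log\mu=g_1+g_2,\qquad
g_1=\tau\Big(\frac1\eta+|b|^2-p^\top Hp\Big),\qquad g_2=-\tau^2p^\top Hb .
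\end{equation}
There are three kinds of events, none of which moves $x$.
\begin{itemize}
\item \emph{Kick}, at rate $(g_1)_+$: apply $F_1:(p,\tau)\mapsto(p,-\tau)$, so that $v\mapsto v-2\tau b$.
\item \emph{Flip}, at rate $(g_2)_+$: apply $F_2:(p,\tau)\mapsto(-p,\tau)$.
\item \emph{Refreshment}, at rate $1$: redraw $(v,\tau)$ from $\rho(\cdot\mid x)$.
\end{itemize}
We call this process the \emph{clock sampler}. Its total rate is $\lambda=(g_1)_++(g_2)_++1$.

A kick is a leapfrog velocity update with step $2\tau$. The terms $|b|^2$ and $p^\top Hp$ in $g_1$ are each of order $d$, but they have the same mean and their difference has order $\sqrt d$. This cancellation gives the event rate.

\begin{proposition}[Event rate]\label{prop:rate}
For $q\ge2$, $\|\lambda\|_q\le Kq^5d^{1/4}$.
\end{proposition}

\begin{proposition}[Invariance]\label{prop:inv}
Started from $\mu$, the clock sampler does not explode and has law $\mu$ at every time. The same holds without refreshments.
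\end{proposition}

These are proved in Appendices \ref{app:rate} and \ref{app:inv}.

\subsection{Complexity of the Sampler}

\begin{theorem}[Matching upper bound]\label{th:upper}
Under Assumption \ref{as:target} there are $c,K,d_0$ such that, for $d\ge d_0$, the clock sampler satisfies
\begin{equation}\label{eq:decay}
\|P_tf\|\le\sqrt3\,e^{-ct}\|f\|\qquad\text{for all } f\in L^2_0(\mu),\ t\ge0,
\end{equation}
and $\Crel\le Kd^{1/4}$. It also has effectively independent times with $C_d\le Kd^{1/4}\log d$.
\end{theorem}

Let $\cL$ be the generator on $L^2(\mu)$, let $\Pi f=\E[f\mid x]$, and let $\nabla^*=-\operatorname{div}+\,b\,\cdot$ be the adjoint of $\nabla$ in $L^2(\pi)$. For $u\in C_c^\infty(\R^d)$ define
\[
\cT u=v\cdot\nabla u,\qquad \cE(u)=\|\nabla u\|^2+\eta\|\partial_bu\|^2,\qquad Mu=\nabla^*\big(\nabla u+\eta\,(\partial_bu)\,b\big).
\]
Then $\Pi\cT u=0$ and $\|\cT u\|^2=\cE(u)=\langle u,Mu\rangle$.

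\begin{proposition}[Dimension-free estimate]\label{prop:key}
Let $d\ge d_0$. The operator $M$ is essentially self-adjoint on $C_c^\infty(\R^d)$; denote its closure by $M$ too. Every $u\in D(M^{1/2})$ lies in $D(\cL)$, with $\cL u=\cT u$. For $u\in D(M)$ we have $\cT u\in D(\cL)$ and
\[
\Pi\cL\cT u=-Mu,\qquad \|(I-\Pi)\cL\cT u\|\le K_0\|Mu\|,
\]
with $K_0$ independent of $d$.
\end{proposition}

The proof is in Appendix \ref{app:key}. Its main point is that the energy estimate only gives $\|\partial_bu\|\le Kd^{1/4}\|Mu\|$, while Bochner's identity applied to the whole field $\nabla u+\eta(\partial_bu)b$ removes the factor $d^{1/4}$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
By \eqref{eq:poincare}, $M\succeq m$ on $L^2_0(\pi)$. The map $J=\cT M^{-1/2}$ is an isometry from $L_0^2(\pi)$ into $\ker\Pi$. On $L^2_0(\mu)$ set $\cB=\cT M^{-1}\Pi=JM^{-1/2}\Pi$. Then $\|\cB\|\le m^{-1/2}$ and $\cB^*=M^{-1/2}J^*$. By Proposition \ref{prop:key}, $\cL\cB^*=JJ^*\preceq I-\Pi$.

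We work with the adjoint semigroup, which has the same norm. Take a centered $f\in D(\cL^*)$ and put $f_t=P_t^*f$ and $f_t^\perp=(I-\Pi)f_t$. By Proposition \ref{prop:inv}, $\cL=\cL_0+\Pi-I$, where $\cL_0$ generates a contraction semigroup. Hence $\frac{d}{dt}\|f_t\|^2\le-2\|f_t^\perp\|^2$. Proposition \ref{prop:key} gives
\begin{align*}
\frac d{dt}\langle f_t,\cB f_t\rangle&=\langle f_t,\cL\cB f_t\rangle+\langle\cL\cB^*f_t,f_t\rangle\\
&\le-\|\Pi f_t\|^2+K_0\|\Pi f_t\|\|f_t^\perp\|+\|f_t^\perp\|^2\\
&\le-\tfrac12\|\Pi f_t\|^2+(1+K_0^2/2)\|f_t^\perp\|^2 .
\end{align*}
Let $\epsilon=\min\{\sqrt m/2,\,(1+K_0^2/2)^{-1}\}$ and $V(t)=\|f_t\|^2+\epsilon\langle f_t,\cB f_t\rangle$. Then $\frac12\|f_t\|^2\le V\le\frac32\|f_t\|^2$ and $V'\le-\frac\epsilon2\|f_t\|^2\le-\frac\epsilon3V$. By density, \eqref{eq:decay} holds with $c=\epsilon/6$.

Thus the process is ergodic and $t_{\rm rel}\le K$. Proposition \ref{prop:rate} gives $\Lambda=\E\lambda\le Kd^{1/4}$, which bounds $\Crel$. The effectively independent times are constructed in Appendix \ref{app:times}.
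\end{proof}

\begin{corollary}
Under Assumption \ref{as:target}, the infimum of $\Crel$ over straight-line samplers satisfying Assumption \ref{as:basic} with $\beta\le2$ is $\Theta(d^{1/4})$. Moreover, the clock sampler meets the hypotheses of \cite[Conjecture 1]{chev}, and has $C_d=o(\sqrt d)$ for every $\pi_1$ in class (P).
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{th:poly} with Proposition \ref{prop:gamma}, since a Poincar\'e inequality implies finite moments. For the clock sampler, $\E|v|^2=d+O(\sqrt d)$ by \eqref{eq:moments} below, and $\E|v|\ge\E|p|\sim\sqrt d$ by Jensen's inequality. So $\beta\to1$, and Theorem \ref{th:upper} gives the upper bound. The flow and auxiliary space do not involve $\pi$, the jumps are local, and $\rho,\lambda,Q$ use the target only through $\nabla U(x)$ and $\nabla^2U(x)$.
\end{proof}

\begin{remark}
On an i.i.d.\ target the clock sampler is permutation invariant, so the exchangeability route suggested in \cite{chev} cannot prove the conjecture. The sampler also attains Theorem \ref{th:corr}. Give each block a copy of $\tau$ and take $f_1=x_1v_1$. Distinct blocks then have covariance $\eta\,(\E[x_1U_1'(x_1)])^2=d^{-1/2}$, and the bound is of order $d^{1/4}$.
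\end{remark}

\subsection{Algorithm Summary}

The event count reflects the cost of simulation up to logarithms. Algorithm \ref{alg} uses thinning at a constant rate $\bar\lambda$.

\begin{algorithm}[htbp]
\caption{One step of the clock sampler with rate cap $\bar\lambda$}\label{alg}
\begin{enumerate}
\item Draw $t\sim\mathrm{Exp}(\bar\lambda)$. Set $x\leftarrow x+tv$ and $\tau\leftarrow\tau+t$.
\item Compute $b$, $p=v-\tau b$ and $Hp$, and from them $g_1$, $g_2$ and $\lambda$.
\item Kick, flip or refresh with probabilities $(g_1)_+$, $(g_2)_+$ and $1$, each divided by $\max(\lambda,\bar\lambda)$. Otherwise do nothing.
\end{enumerate}
\end{algorithm}

\begin{proposition}[Cost of simulation]
Let $T\ge1$ and $0<\varepsilon\le1/2$. For $\bar\lambda=Kd^{1/4}\log^5(dT/\varepsilon)$, Algorithm \ref{alg} started from $\mu$ produces a path on $[0,T]$ within total variation $\varepsilon$ of the clock sampler. It uses on average $\bar\lambda T$ gradients and Hessian--vector products.
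\end{proposition}
\begin{proof}
The two processes can be coupled until the exact one makes an extra jump, which happens at rate $(\lambda-\bar\lambda)_+$. If $\bar\lambda\ge e\|\lambda\|_q$, the coupling fails with probability at most $T\,\E(\lambda-\bar\lambda)_+\le T\bar\lambda e^{-q}$. Take $q$ to be a large multiple of $\log(dT/\varepsilon)$ in Proposition \ref{prop:rate}.
\end{proof}

\section{Discussion}\label{sec:disc}

The $\sqrt d$ barrier comes from weak correlation between the coordinates of the extended state. One shared scalar is enough to lower it to $d^{1/4}$ while keeping exact invariance. The remaining barrier is geometric: a longer straight segment cannot stay in the shell that carries the target. The bound $\Crel=O(d^{1/4})$ covers the logistic and quartic targets, on which the algorithm of \cite{chev} has empirical event exponents $0.43$ and $0.61$.

Several questions remain. Theorem \ref{th:poly} needs control of $\beta$, and we do not know whether its exponent is sharp for $k\ge2$. Our bounds on $C_d$, unlike those on $\Crel$, differ by a logarithm, which we spend to make the mean distance exactly $\cD$. Theorem \ref{th:upper} does not cover marginals without a Poincar\'e inequality, such as those with polynomial tails. We have not optimized the dependence on $L/m$, studied cold starts, or tested the sampler numerically.

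\begin{thebibliography}{99}
\bibitem{adnr} C. Andrieu, A. Durmus, N. N\"usken, J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. \emph{Ann. Appl. Probab.} 31, 2021.
\bibitem{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{beskos} A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna, A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. \emph{Bernoulli} 19, 2013.
\bibitem{survey} J. Bierkens. Scaling results for piecewise deterministic Monte Carlo: a survey. arXiv:2607.22449.
\bibitem{zz} J. Bierkens, P. Fearnhead, G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. \emph{Ann. Statist.} 47, 2019.
\bibitem{bkr} J. Bierkens, K. Kamatani, G. Roberts. High-dimensional scaling limits of piecewise deterministic sampling algorithms. arXiv:1807.11358.
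\bibitem{bps} A. Bouchard-C\^ot\'e, S. Vollmer, A. Doucet. The bouncy particle sampler. \emph{J. Amer. Statist. Assoc.} 113, 2018.
\bibitem{pbps} F. Chen, S. Chewi, J. Lu, M. S. Zhang. Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\bibitem{chev} A. Chevallier. Establishing an $\Omega(\sqrt d)$ complexity lower bound for PDMP samplers and how to break it. arXiv:2606.19909.
\bibitem{cabps} A. Chevallier, E. Raab. Covariance-adaptive bouncy particle samplers via split Lagrangian dynamics. arXiv:2509.24847.
\bibitem{davis} M. H. A. Davis. \emph{Markov Models and Optimization}. Chapman \& Hall, 1993.
\bibitem{dpbd} G. Deligiannidis, D. Paulin, A. Bouchard-C\^ot\'e, A. Doucet. Randomized Hamiltonian Monte Carlo as scaling limit of the bouncy particle sampler and dimension-free convergence rates. arXiv:1808.04299.
\bibitem{dms} J. Dolbeault, C. Mouhot, C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
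\bibitem{luluo} J. Lu, Y. Luo. Entropy hypocoercivity and query complexity for the bouncy particle sampler. arXiv:2610.25354.
\bibitem{mrz} P. Monmarch\'e, M. Rousset, P.-A. Zitt. Exact targeting of Gibbs distributions using velocity-jump processes. arXiv:2008.09360.
\bibitem{oai} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{vanetti} P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis, A. Doucet. Piecewise-deterministic Markov chain Monte Carlo. arXiv:1707.05296.
\bibitem{rpd} B. Yuan, W. Guo, Y. Chen. Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
\end{thebibliography}

\appendix
\section{Deferred Proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:arc}}\label{app:arc}

By scaling take $R=1$. We prove the bound with any positive $\alpha\ge\int_0^1\big||y|^2-1\big|$. We use the equivalence of norms on real polynomials of bounded degree. If $\alpha\ge1$, applying it to each coordinate gives $l^2\le\int|y'|^2\le K_k\int|y|^2\le2K_k\alpha$.

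Suppose $\alpha<1$. Put $r=\alpha^{1/(2k)}$ and $y(t)=\sum_ja_jt^j$, with $a_j=0$ for $j\notin\{0,\dots,k\}$. Each coefficient of $|y|^2-1$ is at most $K_kr^{2k}$ in absolute value. The coefficient of $t^{2j}$ gives
\[
|a_j|^2\le K_kr^{2j}+2\sum_{i=1}^k|a_{j-i}||a_{j+i}|,\qquad 0\le j\le k.
\]
Let $\omega=2\sqrt k$ and $S=\max_j|a_j|r^{-j}\omega^{j^2}$. Then $|a_{j-i}||a_{j+i}|\le S^2r^{2j}\omega^{-2j^2-2i^2}$. At a maximizing $j$ we get $S^2\le K_k+2k\omega^{-2}S^2=K_k+S^2/2$. Hence $|a_j|\le K_kr^j$ and $l\le\sum_{j\ge1}|a_j|\le K_kr$. \qed

\subsection{Weighted inequalities}

Integrals of functions of $x$ are taken with respect to $\pi$ unless stated otherwise.

\begin{lemma}\label{lem:weights}
There is a constant $a$ such that, with $\Theta=(|b|^2-ad)_+$, every $f\in C_c^\infty(\R^d)$ satisfies
\begin{align}
\|fb\|^2+\|fH\|^2&\le K\big(d\|f\|^2+\|\nabla f\|^2\big),\label{w1}\\
\|H\nabla f\|&\le K\big(\|\nabla f\|+\|\nabla^2f\|\big),\label{w2}\\
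\|f\Theta\|&\le4\|\partial_bf\|+8\|fH\|,\label{w3}\\
\eta^2\|fHb\|^2&\le K\|f\|^2+\tfrac18\cE(f)\qquad(d\ge d_0).\label{w4}
\end{align}
In case (P), let $G$ be a fixed function with $|G|\le K(1+U_1'^2)$ and $\int G\,d\pi_1>0$. Then
\begin{equation}\label{w5}
\int f^2\sum_iG(x_i)\ge cd\|f\|^2-K\|\nabla f\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
In both cases $\Delta U\le Kd+|b|^2/4$ and $|H|^2\le K(d+|b|^2)$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\|fb\|^2=\int f^2\Delta U+2\langle fb,\nabla f\rangle,
\end{equation}
and \eqref{w1} follows from Young's inequality. Inequality \eqref{w2} is trivial in case (S). In case (P), apply the one-dimensional form of \eqref{w1} to $\partial_if$ in the variable $x_i$, and sum over $i$.

For \eqref{w3}, choose $a$ so that $\ell\ge|b|^2/2$ wherever $\Theta>0$. The $C^1$ function $\Psi=\Theta^2/|b|^2$, set to $0$ where $\Theta=0$, satisfies $\Psi\le\Theta$, $\Psi\ell\ge\Theta^2/2$ and $|\partial_b\Psi|\le4\Theta|H|$. Since $\ell=\nabla^*b$,
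\[
\tfrac12\|f\Theta\|^2\le\int f^2\Psi\ell=\int\partial_b(f^2\Psi)\le\|f\Theta\|\big(2\|\partial_bf\|+4\|fH\|\big).
\]

In case (S), \eqref{w4} follows from \eqref{w1} and $|Hb|\le L|b|$ when $d$ is large. Assume (P) from now on. By cutoff and Fatou's lemma, the one-dimensional form of \eqref{w1} extends to compactly supported functions plus constants. In particular $U_1'\in L^2(\pi_1)$. Together with the Poincar\'e inequality it gives, for $f$ of one variable with mean $\bar f$,
\begin{equation}\label{eq:1d}
\int(f-\bar f)^2(1+U_1'^2)\,d\pi_1\le K\int f'^2\,d\pi_1 .
\end{equation}
Let $q\ge2$ and $y_n=\min(|U_1'|,n)$. Integrating $U_1'\cdot\operatorname{sgn}(U_1')y_n^{q-1}$ by parts gives $\E y_n^q\le Kq(\E y_n^{q-2}+\E y_n^{q-1})$. So $\|y_n\|_q^2\le Kq(1+\|y_n\|_q)$, and
\begin{equation}\label{eq:1dmom}
\|U_1'\|_q+\|U_1''\|_q\le Kq .
\end{equation}

To prove \eqref{w4}, put $G_d=\min(U_1'^4,\,2adU_1'^2)$. Distinguishing whether $|b|^2\le2ad$ or not shows that $\sum_ib_i^4\le\sum_iG_d(x_i)+4\Theta^2$. In one variable, \eqref{eq:1d} and \eqref{eq:1dmom} give
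\[
\int f^2G_d\,d\pi_1\le2\bar f^2\,\E U_1'^4+4ad\int(f-\bar f)^2U_1'^2\,d\pi_1\le K\int(f^2+d\,f'^2)\,d\pi_1 .
\]
Sum over the coordinates and use \eqref{w3}, \eqref{w1} and $d\eta\ge1$. This gives $\int f^2\sum_ib_i^4\le Kd(\|f\|^2+\cE(f))$. For every $\delta>0$ we have $|Hb|^2\le\delta\sum_ib_i^4+K_\delta d$, and a small $\delta$ yields \eqref{w4}.

For \eqref{w5}, let $2c=\int G\,d\pi_1$. In one variable, expand $f=\bar f+(f-\bar f)$ and use \eqref{eq:1d}:
\[
\int f^2G\,d\pi_1\ge2c\bar f^2-K|\bar f|\|f'\|-K\|f'\|^2\ge c\|f\|^2-K\|f'\|^2 .
\]
Summing over the coordinates finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}\label{app:rate}

We first show that for $q\ge2$,
\begin{equation}\label{eq:moments}
\|\ell\|_q+\|b\|_q+\|H\|_q+\|Hb\|_q\le Kq^3\sqrt d .
\end{equation}
In case (P), the last three terms are bounded by \eqref{eq:1dmom} and Minkowski's inequality. The function $\ell$ is a sum of i.i.d.\ centered terms $\ell_1(x_i)$, where $\ell_1=U_1'^2-U_1''$. The Marcinkiewicz--Zygmund inequality gives $\|\ell\|_q\le K\sqrt{qd}\,\|\ell_1\|_q\le Kq^{5/2}\sqrt d$.

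In case (S), $x\mapsto x+tb(x)$ is a diffeomorphism for $|t|\le1/(2L)$. Change variables and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$:
\[
1=\E\big[e^{U(x)-U(x+tb)}\det(I+tH)\big]\ge\E\exp\big(-t\ell-\tfrac12t^2L|b|^2-t^2L^2d\big).
\]
Taking $t=-1/(2L)$ and using $\ell\ge|b|^2-Ld$ gives $\E e^{3|b|^2/(8L)}\le e^{3d/4}$. By Jensen's inequality, $\E e^{s|b|^2}\le e^{2sLd}$ for $0\le s\le3/(8L)$. Cauchy--Schwarz and the display then give $\E e^{-t\ell/2}\le e^{t^2L^2d}$. The choices $s=1/(8Ld)$ and $t=\pm1/(2L\sqrt d)$ show that $\|b\|_q\le K\sqrt{qd}$ and $\|\ell\|_q\le Kq\sqrt d$. Since $0\preceq H\preceq LI$, \eqref{eq:moments} follows.

Now write $g_1=\tau\big(\sqrt d+\ell-(p^\top Hp-\operatorname{tr}H)\big)$. Gaussian moment bounds, applied conditionally on $x$, give
\[
\|\tau\|_q\le\sqrt q\,d^{-1/4},\qquad\|p^\top Hp-\operatorname{tr}H\|_q\le Kq\|H\|_q,\qquad\|p^\top Hb\|_q\le\sqrt q\,\|Hb\|_q .
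\]
As $\tau$ is independent of $(x,p)$, we obtain $\|g_1\|_q\le Kq^5d^{1/4}$ and $\|g_2\|_q\le Kq^5$. \qed

\subsection{Proof of Proposition \ref{prop:inv}}\label{app:inv}

The flow $\Phi_t$ and the involutions $F_j$ preserve Lebesgue measure. Also $\mu\circ F_j=\mu$ and $g_j\circ F_j=-g_j$. For a density $q$ define the positive operators
\begin{align*}
\mathcal Jq&=\sum_{j=1}^2\big((g_j)_+q\big)\circ F_j+\rho(z\mid x)\int q(x,z')\,dz',\\
S_tq(y)&=q(\Phi_{-t}y)\exp\Big(-\int_0^t\lambda(\Phi_{-r}y)\,dr\Big).
\end{align*}
By \eqref{eq:g}, $\mathcal J\mu=(\lambda-g_1-g_2)\mu=\lambda\mu+\phi\cdot\nabla\mu$. Hence $\partial_tS_t\mu=-S_t\mathcal J\mu$, that is,
\[
\mu=S_t\mu+\int_0^tS_r\mathcal J\mu\,dr .
\]
Let $q_t^n$ be the density of $Y_t$ on the event of at most $n$ jumps. Decomposing at the last jump gives $q^0_t=S_t\mu$ and $q_t^{n+1}=S_t\mu+\int_0^tS_r\mathcal Jq^n_{t-r}\,dr$. By induction, $q^n_t\le\mu$.

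The law of the process killed at explosion is therefore at most $\mu$. So the expected number of events before time $t$ is at most $t\,\E_\mu\lambda<\infty$, and there is no explosion. The law of $Y_t$ is then a probability measure bounded by $\mu$, so it equals $\mu$. Deleting the refreshment terms from $\mathcal J$ and $\lambda$ gives the second claim. \qed

\subsection{Proof of Proposition \ref{prop:key}}\label{app:key}

Until Step 4, let $u\in C_c^\infty(\R^d)$ and set
\[
w=\partial_bu,\qquad \xi=\nabla u+\eta wb,\qquad B=\nabla^2u+\eta wH,\qquad h=Mu=\nabla^*\xi .
\]
From \eqref{eq:poincare} and $\cE(u)=\langle u-\E u,h\rangle$ we get
\begin{equation}\label{eq:energy}
\|\nabla u\|^2\le\cE(u)\le\|h\|^2/m .
\end{equation}

\paragraph{Step 1: Bochner's identity.}
The commutation relation $[\partial_i,\partial_j^*]=H_{ij}$ gives, for any smooth compactly supported vector field,
\begin{equation}\label{eq:bochner}
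\|\nabla^*\xi\|^2=\int\sum_{i,j}\partial_i\xi_j\,\partial_j\xi_i+\langle\xi,H\xi\rangle .
\end{equation}
For our field, $\partial_i\xi_j=B_{ij}+\eta(\partial_iw)b_j$. So the sum equals $|B|^2+2\eta\nabla w\cdot Bb+\eta^2(\partial_bw)^2$. Differentiating $w$ gives
\begin{equation}\label{eq:dw}
(\nabla^2u)b=\nabla w-H\nabla u .
\end{equation}
With $\mathcal Q=\|B\|^2+\langle\xi,H\xi\rangle$, we obtain
\begin{equation}\label{eq:main}
\|h\|^2=\mathcal Q+\eta\cE(w)+\eta\|\nabla w\|^2+2\eta\langle\nabla w,\ \eta wHb-H\nabla u\rangle .
\end{equation}

\paragraph{Step 2: the elliptic estimate.}
Let $\mathcal R=\|\nabla u\|^2+\eta^2\|\nabla w\|^2$. Since $\eta^2d=1$, \eqref{w1} gives
\begin{equation}\label{eq:wb}
\eta^2\|wb\|^2+\eta^2\|wH\|^2\le K(\|w\|^2+\mathcal R).
\end{equation}
We claim that
\begin{equation}\label{eq:coer}
\mathcal Q\ge c\|w\|^2-K\mathcal R .
\end{equation}

In case (S), $\mathcal Q\ge m\|\xi\|^2\ge\frac m2\eta^2\|wb\|^2-m\|\nabla u\|^2$. By \eqref{eq:ibp}, $md\|w\|^2\le2\|wb\|^2+\|\nabla w\|^2$. These two bounds give \eqref{eq:coer}.

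In case (P), integration by parts gives $\E U_1'^4=3\E[U_1'^2U_1'']$. Hence
\[
\E[U_1''^2+U_1''U_1'^2]=\E\ell_1^2>0,
\]
where positivity holds because $\ell_1e^{-U_1}=(e^{-U_1})''$ is not identically zero. Choose $\kappa\in C_c^\infty(\R)$ close to $U_1''$ in $L^2(\pi_1)$, and $\gamma=\min(U_1'',n)$ with $n$ large, so that
\[
G=2\kappa U_1''-\kappa^2+\gamma U_1'^2
\]
has positive mean. The function $\gamma$ is bounded, so $G$ is admissible in \eqref{w5}. Write $\kappa_i=\kappa(x_i)$ and $\gamma_i=\gamma(x_i)$. Pointwise,
\[
|B|^2\ge\sum_i(2\eta w\kappa_iB_{ii}-\eta^2w^2\kappa_i^2),\qquad \xi^\top H\xi\ge\sum_i\gamma_i\xi_i^2 .
\]
Expanding and integrating,
\[
\mathcal Q\ge\eta^2\int w^2\sum_iG(x_i)+2\eta\sum_i\langle\partial_i^2u,w\kappa_i\rangle-K\eta\|\nabla u\|\|wb\|-K\|\nabla u\|^2 .
\]
We have $\langle\partial_i^2u,w\kappa_i\rangle=\langle\partial_iu,\ w(U_1'\kappa-\kappa')(x_i)-\kappa_i\partial_iw\rangle$. So the second term is at most $K\|\nabla u\|(\|w\|+\eta\|\nabla w\|)$ in absolute value. Now \eqref{w5}, \eqref{eq:wb} and Young's inequality give \eqref{eq:coer}.

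In both cases $H\succeq-KI$, so $\|B\|^2\le\mathcal Q+K\|\xi\|^2$. By \eqref{eq:wb}, it follows that $\|\nabla^2u\|^2\le2\mathcal Q+K(\|w\|^2+\mathcal R)$. Combining this with \eqref{eq:coer},
\begin{equation}\label{eq:coer2}
\mathcal Q\ge c\big(\|w\|^2+\|\nabla^2u\|^2\big)-K\mathcal R .
\end{equation}
By \eqref{w4} and \eqref{w2}, the last term of \eqref{eq:main} is bounded in absolute value by
\begin{multline*}
\tfrac\eta2\|\nabla w\|^2+4\eta^3\|wHb\|^2+4\eta\|H\nabla u\|^2\\
\le\tfrac\eta2\|\nabla w\|^2+\tfrac\eta2\cE(w)+K\eta\big(\|w\|^2+\|\nabla u\|^2+\|\nabla^2u\|^2\big).
\end{multline*}
Inserting this and \eqref{eq:coer2} into \eqref{eq:main} gives
\[
\|h\|^2+K\|\nabla u\|^2\ge(c-K\eta)\big(\|w\|^2+\|\nabla^2u\|^2\big)+\tfrac\eta2\cE(w)+\big(\tfrac12-K\eta\big)\eta\|\nabla w\|^2 .
\]
For $d\ge d_0$, using \eqref{eq:energy}, we conclude that
\begin{equation}\label{eq:reg}
\|w\|+\|\nabla^2u\|+\sqrt\eta\,\|\nabla w\|+\eta\|\partial_bw\|\le K\|h\| .
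\end{equation}

\paragraph{Step 3: the generator.}
Let $\psi=\cT u=p\cdot\nabla u+\tau w$. The functions $u$ and $\psi$, their derivatives along the flow, and their jump sizes times the rates are compactly supported in $x$ and polynomially bounded in $(v,\tau)$. Dynkin's formula for the stationary process therefore shows that $u,\psi\in D(\cL)$, with $\cL u=\psi$ and
\[
\cL\psi=(p+\tau b)^\top\nabla^2u\,(p+\tau b)-2(g_1)_+\tau w-2(g_2)_+\,p\cdot\nabla u-\psi .
\]
Since $g_1$ is odd in $\tau$ and $g_2$ is odd in $p$,
\[
\Pi[2(g_1)_+\tau]=\Pi[g_1\tau]=1+\eta\ell,\qquad \Pi[2(g_2)_+p]=\Pi[g_2p]=-\eta Hb .
\]
Using \eqref{eq:dw} and $\nabla^*(wb)=w\ell-\partial_bw$, we find
\begin{equation}\label{eq:lift}
\Pi\cL\psi=\Delta u-w+\eta(\partial_bw-w\ell)=-\nabla^*\nabla u-\eta\nabla^*(wb)=-h .
\end{equation}
Next, $\|(I-\Pi)\cL\psi\|\le\|\cL\psi-\Delta u\|$. Taking Gaussian moments in $(p,\tau)$ term by term bounds this by a universal constant times
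\begin{multline*}
\|\nabla^2u\|+\|w\|+\cE(u)^{1/2}+\eta\|wH\|\\
+\sqrt\eta\,\|(\nabla^2u)b\|+\eta\big\||Hb|\,|\nabla u|\big\|+\eta\|b^\top(\nabla^2u)b\|+\eta\|w\ell\| .
\end{multline*}
The first four terms are at most $K\|h\|$ by \eqref{eq:reg}, \eqref{eq:energy} and \eqref{eq:wb}. We bound the other four in order.
\begin{enumerate}
\item By \eqref{eq:dw} and \eqref{w2}, $\sqrt\eta\,\|(\nabla^2u)b\|\le\sqrt\eta\,\|\nabla w\|+\|H\nabla u\|\le K\|h\|$.
\item Applying \eqref{w4} to each $\partial_ju$ and summing,
\[
\eta^2\big\||Hb|\,|\nabla u|\big\|^2\le K\|\nabla u\|^2+\|\nabla^2u\|^2+\eta\|(\nabla^2u)b\|^2\le K\|h\|^2 .
\]
\item By \eqref{eq:dw}, $b^\top(\nabla^2u)b=\partial_bw-Hb\cdot\nabla u$. This is covered by \eqref{eq:reg} and item 2.
\item By \eqref{eq:lift}, $\eta w\ell=h-\nabla^*\nabla u+\eta\partial_bw$. By \eqref{eq:bochner} and \eqref{w2},
\[
\|\nabla^*\nabla u\|^2=\|\nabla^2u\|^2+\langle\nabla u,H\nabla u\rangle\le K\|h\|^2 .
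\]
\end{enumerate}
This proves the stated identities and the bound for $u\in C_c^\infty$.

\paragraph{Step 4: closure.}
As $M$ is symmetric and nonnegative, it is essentially self-adjoint if every distributional solution $f\in L^2(\pi)$ of $(M+1)f=0$ vanishes. Such an $f$ is smooth by elliptic regularity. Take $\zeta=\zeta_0(\cdot/n)^2$, where $\zeta_0\in C_c^\infty$ equals $1$ near the origin. Then $|\nabla\zeta|^2\le K_dn^{-2}\zeta$, where $K_d$ may depend on $d$. Put $A_n=\cE(\zeta f)+\|\zeta f\|^2$. Testing the equation against $\zeta^2f$ gives
\[
A_n=\int f^2\big(|\nabla\zeta|^2+\eta(\partial_b\zeta)^2\big)\le\frac{K_d}{n^2}\|f\|\,\big\|\zeta f(1+|b|^2)\big\|\le\frac{K_d}{n^2}\|f\|A_n^{1/2},
\]
where the last step uses \eqref{w3} and \eqref{w1}. Hence $A_n\to0$ and $f=0$.

So $C_c^\infty$ is a core for $M$ and for $M^{1/2}$. The map $\cT$ extends to $D(M^{1/2})$ by $\|\cT u\|=\|M^{1/2}u\|$. Since $\cL$ is closed, the conclusions of Step 3 extend to the stated domains. \qed

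\subsection{Effectively independent times}\label{app:times}

The definition in \cite{chev} requires the mean distance between samples to equal $\cD$ exactly. We choose every second sample among two candidates, with a slight bias that cancels the remaining correlation.

Let $\chi(x)=\E|x-X'|-\cD$. This function is centered and $1$-Lipschitz, so $\|\chi\|\le K$ by \eqref{eq:poincare}. Also $\cD\le K\sqrt d$. We have $\ell\pi=\Delta\pi$, and $\Delta|x|=(d-1)/|x|$ for $d\ge2$. Integration by parts, justified by cutoffs and \eqref{eq:moments}, gives
\[
\E[\chi\ell]=(d-1)\,\E|X-X'|^{-1}\ge(d-1)/\cD\ge c\sqrt d .
\]
By H\"older's inequality, $\E[\chi\ell]\le\|\chi\|_1^{1/2}\|\chi\|_2^{1/2}\|\ell\|_4$. With \eqref{eq:moments}, this shows $\|\chi\|_1\ge c$.

By \eqref{eq:decay}, choose $T\le K\log d$ with $\|P_T\|_{L_0^2\to L^2_0}\le d^{-2}$. By the Markov property, functionals of parts of the path separated by a time $T$ have correlation at most $d^{-2}$ in absolute value. Set $(W^+,W^-)=(X_T,X_{2T})$ if $\chi(X_T)>0$, and $(W^+,W^-)=(X_{2T},X_T)$ otherwise. Then
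\[
\E\chi(W^\pm)=\pm\tfrac12\|\chi\|_1+O(d^{-2}).
\]
The laws of $W^+$ and $W^-$ sum to $2\pi$, so $\Var1_A(W^\pm)\le2\Var_\pi1_A$. By \eqref{eq:crofton}, both $\E|X_0-W^\pm|$ and $\E|X_{3T}-W^\pm|$ equal
\[
\cD\pm\tfrac12\|\chi\|_1+O(d^{-3/2}).
\]
Let $W$ be $W^+$ with probability $\theta$ and $W^-$ otherwise. For large $d$ there is thus a value $\theta=\frac12+O(d^{-3/2})$ for which $\E|X_0-W|+\E|W-X_{3T}|=2\cD$.

Repeat this on each block $[3jT,3(j+1)T]$ with independent coins, and sample at time $3jT$ and at the selected time. The sequence of blocks is stationary, and it is mixing by \eqref{eq:decay}. By the ergodic theorem, the average distance between consecutive samples converges almost surely to $\cD$. There are two samples per block, so $C_d=\frac32T\Lambda\le Kd^{1/4}\log d$. \qed

\end{document}
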